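\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}
\newtcolorbox{keybox}{colback=blue!5,colframe=black,boxrule=0.5pt,arc=1pt}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\spn}{\operatorname{span}}

\title{The Generalized Fourier Expansion on the Boolean Hypercube\\ via Sign Changes along Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
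Under any probability measure with full support on the Boolean hypercube, the parity functions divided by the corresponding marginal probabilities form a basis, and the expansion of a function in this basis is its unique Hoeffding decomposition. This theorem is due to Ferrere, Bousquet, Gamboa, Loubes and Mur\'e. We give a two-paragraph proof from the definitions. Hierarchical orthogonality says that a component, multiplied by its marginal probability, \emph{changes sign along every edge} of the cube. This determines the component up to a scalar, and orthogonal projection and counting do the rest. The proof needs no prior theorem on Hoeffding decompositions, no Walsh expansion and no inner product between basis functions. It also applies to an arbitrary support, where it describes all Hoeffding decompositions and shows that uniqueness holds exactly when the support shatters as many sets as it has points.
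\end{abstract}

\section{Introduction}\label{sec:intro}

A real function on $\{0,1\}^d$ can be written in exactly one way as a combination of \emph{parity functions} \citep{odonnell}. When the input is uniform, the terms of this expansion are the main effects and interactions of the \emph{Hoeffding Functional Decomposition} (HFD) \citep{hoeffding}. When the input bits are dependent, the HFD is specified only implicitly, by \emph{hierarchical orthogonality} constraints \citep{stone,hooker}.

\citet{ferrere2025} made it explicit for every measure with full support: it suffices to divide each parity function by the marginal probability of its variables. In this paper, we give a simpler proof of their theorem. Earlier proofs start from the proposed functions and verify their properties one at a time. We start from the constraints and solve them. The same equation then produces the functions, shows that they are admissible, and shows that nothing else is.

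\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short, self-contained proof.} We prove the whole theorem: the basis property, hierarchical orthogonality, and uniqueness among all HFDs. The only tools are orthogonal projection in finite dimension and the fact that $n$ vectors spanning an $n$-dimensional space form a basis.
\item \textbf{Arbitrary supports by the same argument.} Without full support, we find all the HFDs of a function and characterize the supports on which there is only one.
\end{itemize}

\paragraph{Outline of the paper.}
Section~\ref{sec:related} reviews the existing proofs and the ideas we borrow, and Section~\ref{sec:background} fixes the definitions. The results are stated in Section~\ref{sec:generalized}, illustrated in Section~\ref{sec:examples} and discussed in Section~\ref{sec:discussion}. All proofs are in Appendix~\ref{app:proofs}, which opens with that of the main theorem.

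\section{Related Work}\label{sec:related}

The HFD for dependent inputs was developed by \citet{stone} and \citet{hooker}. Existence and uniqueness under broader dependence assumptions are due to \citet{chastaing} and \citet{ilidrissi}, who write the space of square-integrable functions as a direct sum of component spaces.

On the hypercube, \citet[Propositions C.2 and C.3]{ferrere2025} take this direct sum as known. They deduce by induction that each component space has dimension one, and identify its generator by computing the inner products of nested scaled parity functions. Their appendix contains a second route to the basis property (Proposition C.8): expanding the inverse marginals in the Walsh basis gives a triangular change of coordinates with positive diagonal. That route is elementary, but leaves hierarchical orthogonality and uniqueness of the HFD to separate arguments. For categorical inputs, \citet{ferrere2026a} prove a spanning property and obtain a basis under full support by counting. For continuous inputs, \citet{ferrere2026b} combine an invertible operator acting on an orthonormal basis with a separate orthogonality lemma.

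Our ingredients have precedents. The edge equation \eqref{eq:edge} below is the binary case of the vanishing-integral criterion of \citet[Lemma 4.1]{hooker}. \citet{lengerich} use its discrete form to move effects from higher to lower orders, and observe that the pure interaction of two bits is a weighted XOR. Splitting off lower-order terms by projection is the usual construction of the component spaces \citep{stone,ilidrissi}, and our final count is that of \citet{ferrere2026a}. The link between vanishing marginals and shattering underlies the linear algebra proof of the Sauer--Shelah lemma by \citet{franklpach}. What we add is the observation that solving the edge equation \emph{first} makes the direct-sum theorem, the triangular matrix and the inner product computation all unnecessary. None of the results cited here is assumed in our proofs.

\section{Background}\label{sec:background}

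\paragraph{Notations.}
Let $[d]=\{1,\dots,d\}$, and let $\bX$ be a random vector in $\{0,1\}^d$ with probability mass function $p$ and support $\cX=\{\bx: p(\bx)>0\}$. For $S\subseteq[d]$, we write $\bx_S=(x_i)_{i\in S}$ and $p_S(\bz)=\mathbb P(\bX_S=\bz)$ for $\bz\in\{0,1\}^S$, so that $p_\emptyset=1$. Flipping bit $i$ of $\bz$ gives $\bz^{\oplus i}$. The pair $\{\bz,\bz^{\oplus i}\}$ is an \emph{edge in direction $i$}. The parity function of $S$ is $\chi_S(\bx)=(-1)^{\sum_{i\in S}x_i}$.

\paragraph{Function Spaces.}
Let $\cH$ be the space of real functions on $\cX$, with inner product $\langle g,h\rangle=\E[g(\bX)h(\bX)]$. Its dimension is $|\cX|$. Let $\cH_S$ be the subspace of functions of $\bx_S$ alone. Writing its elements as functions of $\bz=\bx_S$, we have
\begin{equation}\label{eq:inner}
\langle g,h\rangle=\sum_{\bz\in\{0,1\}^S}p_S(\bz)\,g(\bz)\,h(\bz)\qquad (g,h\in\cH_S).
\end{equation}
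Any product containing a factor $p_S(\bz)=0$ is read as $0$.

\paragraph{Hoeffding Functional Decomposition.}
The admissible components attached to $S$ form the space
\begin{equation}\label{eq:VS}
V_S\coloneqq\{h\in\cH_S:\ h\perp\cH_T\text{ for all }T\subsetneq S\}.
\end{equation}
The condition in \eqref{eq:VS} is called \emph{hierarchical orthogonality}.
\begin{keybox}
\begin{definition}
An \emph{HFD} of $f\in\cH$ is a family $(f_S)_{S\subseteq[d]}$ such that $f_S\in V_S$ for every $S$ and $f=\sum_S f_S$.
\end{definition}
\end{keybox}
The variational problem of \citet{hooker} is to minimize $\|f-\sum_S f_S\|^2$ over $f_S\in V_S$. As soon as one HFD exists, the minimum is zero and the minimizers are exactly the HFDs.

\paragraph{Problem Formulation.}
We want to find all the HFDs of a given function from \eqref{eq:VS} alone, assuming neither existence nor uniqueness.

\section{Generalized Fourier Representation}\label{sec:generalized}

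\begin{keybox}
\begin{definition}[Scaled Parity Functions, \citealp{ferrere2025}]
For $S\subseteq[d]$ and $\bx\in\cX$, put
\[
\psi_S(\bx)\coloneqq\frac{\chi_S(\bx)}{2^{|S|}\,p_S(\bx_S)}.
\]
\end{definition}
\end{keybox}
Under the uniform measure, $\psi_S=\chi_S$.

\subsection{Full Support Setting}

Part (a) below is Theorem 4.2 of \citet{ferrere2025}. Part (b) is the identification with the HFD that accompanies it there.

\begin{keybox}
\begin{theorem}[Generalized Fourier Representation]\label{thm:main}
Suppose that $\cX=\{0,1\}^d$, and let $f:\{0,1\}^d\to\R$.
\begin{enumerate}
\item[(a)] There are unique real numbers $\widehat f(S)$ such that
\begin{equation}\label{eq:expansion}
f=\sum_{S\subseteq[d]}\widehat f(S)\,\psi_S .
\end{equation}
\item[(b)] The terms $f_S=\widehat f(S)\,\psi_S$ form an HFD of $f$, and $f$ has no other HFD.
\end{enumerate}
\end{theorem}
\end{keybox}

\paragraph{Key Message.}
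Testing $h\in\cH_S$ against the indicators of edges shows that $h\in V_S$ exactly when $p_Sh$ changes sign along every edge. Hence $V_S=\R\psi_S$. Projection then splits any function into a multiple of a scaled parity function and functions of fewer variables. So the $2^d$ functions $\psi_S$ span $\cH$, and there are just enough of them to form a basis. The complete proof is in Appendix~\ref{app:full}.

\paragraph{Linear Formulation and Consequences.}
The Fourier transform, the exclusion property and the independent case treated by \citet{ferrere2025} follow at once.

\begin{corollary}\label{cor:consequences}
Suppose that $\cX=\{0,1\}^d$.
\begin{enumerate}
\item[(i)] The matrix $\bm\Psi=(\psi_S(\bx))_{\bx,S}$ is invertible, and $\widehat f=\bm\Psi^{-1}f$ is the unique minimizer of $\bm\beta\mapsto\|f-\sum_S\beta_S\psi_S\|^2$.
\item[(ii)] If $f$ depends only on $\bx_S$, then $\widehat f(T)=0$ unless $T\subseteq S$.
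\item[(iii)] If the coordinates of $\bX$ are independent, the $\psi_S$ are mutually orthogonal and
\[
f_S(\bX)=\sum_{T\subseteq S}(-1)^{|S|-|T|}\,\E[f(\bX)\mid\bX_T].
\]
\end{enumerate}
\end{corollary}

\subsection{Non-Full Support Setting}

Full support enters the proof twice: to divide by $p_S$, and to know that $\dim\cH=2^d$. Keeping track of these two uses gives the general statement. A set $S$ is \emph{shattered} by $\cX$ if $\bX_S$ takes all $2^{|S|}$ values, that is, if $p_S$ has no zero on $\{0,1\}^S$. Let $\Sh(\cX)$ be the family of shattered sets.

\begin{keybox}
\begin{theorem}[Arbitrary Support]\label{thm:general}
For any probability measure on $\{0,1\}^d$,
\begin{equation}\label{eq:dichotomy}
V_S=\begin{cases}\R\psi_S&\text{if }S\in\Sh(\cX),\\ \{0\}&\text{otherwise.}\end{cases}
\end{equation}
Every $f\in\cH$ has an HFD. Its HFDs are exactly the expansions $f=\sum_{S\in\Sh(\cX)}\beta_S\psi_S$, and they form an affine space of dimension $|\Sh(\cX)|-|\cX|$. In particular, the HFD is unique if and only if $|\Sh(\cX)|=|\cX|$.
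\end{theorem}
\end{keybox}

Since a dimension is nonnegative, this recovers the inequality $|\cX|\le|\Sh(\cX)|$ of \citet{pajor}. The sets attaining equality are known as \emph{lopsided}, \emph{ample} or \emph{shattering-extremal} \citep{lawrence,moran}. Uniqueness is thus a property of the support alone, whatever the function and the probabilities.

\section{Examples}\label{sec:examples}

\paragraph{A Missing Vertex.}
Let $\cX=\{00,01,10\}$. The shattered sets are $\emptyset$, $\{1\}$ and $\{2\}$, so every function has a unique HFD, with no interaction term. The remaining scaled parity function is not admissible, because $\E[\psi_{\{1,2\}}(\bX)]=(1-1-1)/4\neq0$. This qualifies the regularized heuristic of \citet[Section 4.2]{ferrere2025}: by \eqref{eq:dichotomy}, its output is hierarchically orthogonal precisely when every non-shattered set receives a zero coefficient.

\paragraph{One-Hot Encoding.}
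Let $\cX$ consist of the $d\ge2$ unit vectors, with probabilities $q_1,\dots,q_d$. The shattered sets are $\emptyset$ and the $d$ singletons, so the HFDs of a function form a line. One moves along it by adding $t(x_i-q_i)$ to the $i$th main effect for every $i$, with a common $t\in\R$. Indeed, these terms are centered and sum to zero on $\cX$. Deleting one coordinate leaves $d$ points and $d$ shattered sets, which restores uniqueness.

\section{Discussion}\label{sec:discussion}

\paragraph{Conclusion.}
The original proof deduces $\dim V_S=1$ from the directness of the sum $\sum_SV_S$. Directness is not a formality, since it fails in the one-hot example, and that proof imports it from the general theory. We reverse the implication. The edge equation gives $V_S=\R\psi_S$ for each $S$ separately, and directness becomes a count. The same equation replaces the orthogonality computation and, combined with projection, the triangular change of basis.

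\paragraph{Limitations \& Future Work.}
The argument does not reduce the cost of computing all $2^d$ coefficients. It also relies on the inputs being binary: with more levels the constraints have more than two terms, and a component can be nonzero even though its marginal has zeros. Finally, when the support is not ample, Theorem~\ref{thm:general} lists the possible decompositions without selecting one. The choice of a canonical one, raised by \citet{ferrere2025}, is not settled here.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Full Support}\label{app:full}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: $V_S=\R\psi_S$.}
Every proper subset of $S$ lies in some $S\setminus\{i\}$ with $i\in S$, and $\cH_{S\setminus\{i\}}$ is spanned by the indicators of the edges of $\{0,1\}^S$ in direction $i$. By \eqref{eq:inner}, a function $h\in\cH_S$ therefore belongs to $V_S$ if and only if
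\begin{equation}\label{eq:edge}
p_S(\bz)\,h(\bz)+p_S(\bz^{\oplus i})\,h(\bz^{\oplus i})=0
\qquad\text{for all }\bz\in\{0,1\}^S,\ i\in S.
\end{equation}
This says that $p_Sh$ changes sign whenever a bit is flipped. As $\bz$ is reached from $\mathbf 0$ by $\sum_i z_i$ flips, it is equivalent to $p_Sh=c\,\chi_S$ for some constant $c$, that is, to $h\in\R\psi_S$.

\emph{Step 2: project and count.}
By definition, $V_S$ is the orthogonal complement of $\sum_{T\subsetneq S}\cH_T$ in the finite-dimensional space $\cH_S$. Hence
\begin{equation}\label{eq:split}
\cH_S=V_S+\sum_{T\subsetneq S}\cH_T ,
\end{equation}
where the empty sum is $\{0\}$. By Step 1 and induction on $|S|$, the space $\cH_S$ is spanned by the $\psi_T$ with $T\subseteq S$. For $S=[d]$, these are $2^d$ functions spanning a space of dimension $2^d$, so they form a basis. This is (a). By Step 1, an HFD of $f$ is the same thing as an expansion of $f$ in this basis. This is (b).
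\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consequences}]
(i) The columns of $\bm\Psi$ form a basis, and \eqref{eq:expansion} reads $f=\bm\Psi\widehat f$. The objective vanishes at $\widehat f$ and nowhere else.

(ii) By Step 2, $f$ is a combination of the $\psi_T$ with $T\subseteq S$, and its expansion is unique.

(iii) Under independence, $\psi_S=\prod_{i\in S}\psi_{\{i\}}$. The factors are independent, and they are centered because $\psi_{\{i\}}\in V_{\{i\}}$. Thus $\E[\psi_S(\bX)\mid\bX_T]$ equals $\psi_S(\bX)$ if $S\subseteq T$, and $0$ otherwise. If $S\neq T$, we may assume that $S\not\subseteq T$, and conditioning on $\bX_T$ gives $\langle\psi_S,\psi_T\rangle=0$. Conditioning \eqref{eq:expansion} gives $\E[f(\bX)\mid\bX_T]=\sum_{S\subseteq T}f_S(\bX)$, and inclusion--exclusion yields the formula.
\end{proof}

\subsection{Non-Full Support}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
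For $h\in\cH_S$, the product $p_Sh$ is defined on all of $\{0,1\}^S$ and vanishes wherever $p_S$ does. Step 1 above shows, without using positivity, that $h\in V_S$ if and only if $p_Sh=c\,\chi_S$ on $\{0,1\}^S$ for some $c$. If $S$ is shattered, dividing by $p_S$ gives $V_S=\R\psi_S$. Otherwise, evaluating at a zero of $p_S$ gives $c=0$, so $h=0$ on $\cX$. This proves \eqref{eq:dichotomy}.

Identity \eqref{eq:split} holds for any support, so $\cH=\sum_SV_S$ by induction. The linear map
\[
\R^{\Sh(\cX)}\to\cH,\qquad \bm\beta\mapsto\sum_{S\in\Sh(\cX)}\beta_S\psi_S,
\]
is therefore onto. By \eqref{eq:dichotomy}, and since no $\psi_S$ is zero, the HFDs of $f$ are parametrized linearly and bijectively by the preimage of $f$. This preimage is a nonempty affine space of dimension $|\Sh(\cX)|-\dim\cH=|\Sh(\cX)|-|\cX|$.
\end{proof}

\end{document}
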